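# How Much Variance Can a Critic Remove? Minimax Policy Gradients for Networked Agents in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract—** Networked actor-critic algorithms use a critic to reduce the variance of the policy gradient, but the critic must be learned from the same data. We determine how much reduction is possible. An agent that does not know its teammates' policies estimates its policy gradient from $n$ episodes of length $H$, in an environment with $d$-dimensional states and $\alpha$-Hölder densities. The optimal mean squared error is of order $1/n$ for every $\alpha>0$, and its exact constant is a *step function* of $d/\alpha$. Away from the jumps, the constant is the variance of a $k$-step expected policy gradient, where $k=\lfloor d/(2\alpha)\rfloor$, truncated to $[1,H]$. In particular, the semiparametric efficiency bound is attainable when $\alpha>d/4$, and is not attainable uniformly when $\alpha<d/4$. The upper bound comes from an estimator that stitches episodes together. The lower bound holds for all estimators, and shows that any further reduction in variance forces a bias of larger order than $n^{-1/2}$.

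## I. Introduction

The variance of the policy gradient is a central obstacle to multi-agent reinforcement learning (MARL) in continuous spaces. Zhang, Yang, and Başar [1] addressed it by bringing the expected policy gradient (EPG) of [2] to networked agents. Each agent integrates a learned critic over its own action, and uses the sampled actions of its teammates, whose policies it does not know. They analyzed convergence with linear critics, and observed a smaller variance in simulations. This leaves open how accurate a gradient estimate can be once the error of the critic is counted.

A critic can help in two ways. As a *control variate*, it cancels noise from the agent's own actions without introducing bias [3], [4]. Through *bootstrapping*, it replaces future rewards by a function of the state, which relies on the Markov property. In finite spaces, bootstrapping gains by pooling trajectories that visit the same state [5]. In continuous spaces no state is visited twice, and practitioners often bootstrap only after several observed rewards [6]. The resulting trade-off has been studied for value estimation with tabular and kernel methods [7], [8].

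The closest work to ours is that of Kallus and Uehara [9]. They derived efficiency bounds for policy gradients in Markov and in fully history-dependent models. Their estimator attains the Markov bound when products of the errors of certain auxiliary estimates are $o(n^{-1/2})$. At the usual nonparametric rates, this requires $\alpha>d/2$. Such a condition is restrictive in MARL, where $d$ typically grows with the number of agents.

In this work, we find the optimal variance at every level of smoothness, apart from finitely many critical values. We make three contributions. First, we define a family of $k$-step EPGs, whose variances increase from the Markov bound to the history-dependent bound. Second, we construct an estimator that attains the $k$-th variance when $(k+1)\alpha>d/2$. Third, we prove that no estimator improves on it when $k\alpha<d/2$. We also allow different smoothness in the current and the next state.

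Several of our tools come from statistics. The estimator adapts the higher-order influence functions of [10]. The random-sign priors, and the threshold $d/4$ for quadratic-type functionals, appear in [11]. That efficiency bounds can be unattainable is known from [12], [13], and hiding information in the fine structure of a continuous variable underlies [14]. To our knowledge, the sequence of thresholds and the exact constants between them are new.

## II. Preliminaries

We first formulate the estimation problem, and then introduce the multi-step EPG.

### A. Networked MARL in Continuous Spaces

We use an episodic version of the model in [1]. There are $N$ agents, the state space is $\mathcal S=[0,1]^d$, and the action sets are unit cubes. Let $\nu$ be a fixed probability measure on the set $[0,1]^N$ of reward vectors. We take the viewpoint of one agent $i$, and write $a=(a^i,a^{-i})$.

**Definition 1.** *An environment $M$ consists of a density $\rho_1$ on $\mathcal S$ and, for $t=1,\dots,H$, conditional densities $\pi_t^{-i}(a^{-i}\mid s)$ and $q_t(r,s'\mid s,a)$. The latter is taken with respect to $\nu(dr)\,ds'$. An episode starts from $s_1\sim\rho_1$, and step $t$ consists of three successive moves:*
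$$a_t^{-i}\sim\pi_t^{-i}(\cdot\mid s_t),\qquad a_t^i\sim\pi^i_{\theta,t}(\cdot\mid s_t),\qquad (r_t,s_{t+1})\sim q_t(\cdot\mid s_t,a_t).$$

The team objective is $J=\mathbb E\sum_t\bar r_t$, where $\bar r_t$ is the average of the $N$ rewards. Agent $i$ knows its own policy, but not $M$. It observes the states and joint actions of $n$ independent episodes, and obtains each $\bar r_t$ through the network. Our lower bound holds even if it observes every individual reward.

The teammates' actions may be correlated with one another. The centralized problem, in which all policies are known, is the special case where agent $i$ controls the whole action.

**Assumption 1.** *The density $\pi^i_{\theta,t}(a^i\mid s)$ is positive and infinitely differentiable in $(\theta,s,a^i)$.*

**Assumption 2.** *For known $\alpha,\beta,B>0$, the environment belongs to the class $\mathcal M_B$ in which each of its $2H+1$ densities $f(y\mid x)$ satisfies*
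$$f\ge 1/B,\qquad \sup_y\|f(y\mid\cdot)\|_{C^\alpha}\le B,\qquad \sup_x\|f(\cdot\mid x)\|_{C^\beta}\le B.$$

Here $C^\alpha$ is the usual Hölder space, with $\alpha=1$ meaning Lipschitz. We write
$$\mu=\min(\alpha,\beta),\qquad \gamma=\max(\alpha,\beta).$$

Fix $\theta$ and a direction in the parameter space. Let $\psi_t=\psi_t(s_t,a_t^i)$ be the derivative of $\log\pi^i_{\theta,t}$ in that direction, and put $Z_t=\sum_{l<t}\psi_l$. The quantity to be estimated is the corresponding derivative of $J$:
$$g(M)=\mathbb E\,G,\qquad G=\sum_{t=1}^H Z_{t+1}\bar r_t. \tag{1}$$
Our estimator is linear in $\psi$, so it treats all directions at once.

### B. Multi-Step Expected Policy Gradient

Let $V_t$ and $Q_t$ be the value and action-value functions for $\bar r$, with $V_{H+1}=0$. Let $\rho_t$ be the density of $s_t$. For a function $f(s,a)$ at step $t$, let $\mathsf E^i f$ be its integral over $a^i\sim\pi^i_{\theta,t}(\cdot\mid s)$. The EPG term of [1] is
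$$I_t=\mathsf E^i(\psi_tQ_t),$$
and the policy gradient theorem gives $g=\mathbb E\sum_tI_t$. Define also
$$w_t(s)=\mathbb E[Z_t\mid s_t=s],\qquad \dot Q_t(s,a)=\mathbb E\Big[\sum_{l>t}I_l\,\Big|\,s_t=s,\ a_t=a\Big].$$
These are the derivatives of $\log\rho_t$ and of $Q_t$. The noise at step $t$ that is outside the agent's control is
$$e_t=D_t+\delta_t,\qquad D_t=\mathsf E^iQ_t-V_t(s_t),\qquad \delta_t=\bar r_t+V_{t+1}(s_{t+1})-Q_t(s_t,a_t).$$

For $1\le k\le H$, put $j(t)=\max(1,t-k+1)$. The *$k$-step EPG* is
$$F_k=\sum_{t=1}^H\Big[I_t-(\dot Q_t-\mathsf E^i\dot Q_t)+\psi_t\delta_t+\Big(w_{j(t)}(s_{j(t)})+\sum_{l=j(t)}^{t-1}\psi_l\Big)e_t\Big]. \tag{2}$$
Each score $\psi_l$ is thus paired with the noise of $k$ consecutive steps, as in a $k$-step return. Write $\sigma_k^2(M)=\operatorname{Var}F_k$. In the centralized case, $\sigma_1^2$ and $\sigma_H^2$ are the two on-policy efficiency bounds of [9].

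**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb EF_k=g$ and $\operatorname{Cov}(G,F_k)=\sigma_k^2$. For $k<H$,*
$$\sigma_{k+1}^2-\sigma_k^2=\sum_{j=2}^{H-k+1}\mathbb E\big[\chi_j^2\,e_{j+k-1}^2\big],\qquad \chi_j=w_{j-1}(s_{j-1})+\psi_{j-1}-w_j(s_j). \tag{3}$$
*This difference is positive if $\psi_1\not\equiv0$ and $\bar r$ is not $\nu$-almost surely constant.*

All proofs are given in Section V. Theorem 1 says that $k=1$ would be best if the functions in (2) were known. The role of larger $k$ is to make the errors in those functions correctable.

## III. A Multi-Step Actor-Critic Estimator

In this section, we construct an estimator $\hat g_k$. We assume that $k=H$ or $\mu+k\gamma>d/2$.

**Critic step.** The agent uses the first $\lceil\sqrt n\rceil$ episodes to select a rough model $\hat M\in\mathcal M_B$. Hats denote the functions of this model. A slow rate suffices.

**Lemma 1.** *There are $c>0$ and a selection rule with the following property for all large $n$, uniformly over $\mathcal M_B$. With probability at least $1-\exp(-n^c)$, the functions $\rho_t,w_t,V_t,Q_t,\dot Q_t$ of $\hat M$ are within $n^{-c}$ of those of $M$ in the supremum norm.*

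Let $\hat F_k$ and $\hat e_t$ be $F_k$ and $e_t$ computed with the estimated functions.

**Stitching step.** This step estimates the bias of $\hat F_k$, and is omitted if $k=H$. Choose $y$ with
$$\frac1{2(\mu+k\gamma)}<y<\frac1d.$$
Partition $\mathcal S$ into $K=h^{-d}$ cubes of side $h=1/\lceil n^y\rceil$. Let $\mathcal F$ be the space of piecewise polynomials of degree at most $\lceil\gamma\rceil$ on these cubes. Let $\kappa_l(s,s')$ be the kernel of the orthogonal projection onto $\mathcal F$ in $L^2(\hat\rho_l)$. Fix an integer $R>1/c$.

For $t>k$, put $j=t-k+1$, and define two functions of an episode:
$$X_t=Z_j-\hat w_j(s_j),\qquad Y_t=\hat e_t.$$
Given a nonzero vector $m=(m_j,\dots,m_t)\in\{0,\dots,R\}^k$, list each time $l$ exactly $m_l$ times, as $l_1\le\dots\le l_p$. For episodes $O_0,\dots,O_p$, set
$$\Phi_m=X_t(O_0)\Big[\prod_{b=1}^p\kappa_{l_b}\big(s_{l_b}(O_{b-1}),\,s_{l_b}(O_b)\big)\Big]Y_t(O_p). \tag{4}$$
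This statistic follows one episode until time $l_1$, switches to another episode in the same cube, and so on.

Split the remaining episodes into $kR+1$ groups of nearly equal size. Let $\bar\Phi_m$ be the average of (4) over all tuples with $O_b$ in group $b$. Define
$$\hat C_t=-\sum_{m\ne0}\Big[\prod_{l=j}^t(-1)^{m_l}\binom R{m_l}\Big]\bar\Phi_m. \tag{5}$$

**Actor step.** The gradient estimate is
$$\hat g_k=\operatorname{avg}(\hat F_k)+\sum_{t>k}\hat C_t, \tag{6}$$
where the average is over the episodes not used in the critic step.

## IV. Convergence Results

We first show that (6) performs as if the critic were known.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $k=H$ or $\mu+k\gamma>d/2$. Then*
$$\sup_{M\in\mathcal M_B}\ n\,\mathbb E_M\Big(\hat g_k-\frac1n\sum_{b=1}^nF_k(O_b)\Big)^2\longrightarrow0.$$
*In particular, $n\,\mathbb E_M(\hat g_k-g(M))^2\to\sigma_k^2(M)$ uniformly over $\mathcal M_B$.*

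For the converse, let $\mathcal U_\varepsilon$ be the set of environments in $\mathcal M_B$ whose densities are uniformly within $\varepsilon$ of those of a given $M_0$.

**Theorem 3.** *Let Assumption 1 hold, and let $k\le H$ satisfy $k=1$ or $\mu+(k-1)\gamma<d/2$. Let $M_0\in\mathcal M_{B_0}$, and let $B$ be sufficiently large given $B_0$. For every $\varepsilon>0$ and every sequence of estimators $\hat g$:*

*(a) We have*
$$\liminf_n\ \sup_{M\in\mathcal U_\varepsilon}n\,\mathbb E_M(\hat g-g(M))^2\ge\sigma_k^2(M_0).$$

*(b) If $\sup_{M\in\mathcal U_\varepsilon}|\mathbb E_M\hat g-g(M)|=O(n^{-1/2})$, then*
$$\liminf_n\ \sup_{M\in\mathcal U_\varepsilon}n\operatorname{Var}_M\hat g\ge\sigma_k^2(M_0).$$

Since $\sigma_k^2$ is continuous under uniform convergence of the densities, the two theorems give the main result.

**Corollary 1.** *Let $M_0$ and $B$ be as in Theorem 3. Suppose that $x=(d/2-\mu)/\gamma$ is not one of $1,\dots,H-1$, and put*
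$$k^*=\min\{H,\max\{1,\lceil x\rceil\}\}.$$
*Then*
$$\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{M\in\mathcal U_\varepsilon}n\,\mathbb E_M(\hat g-g(M))^2=\sigma_{k^*}^2(M_0),$$
*and the same holds with $\limsup$. At the excluded values of $x$, both limits lie between $\sigma_x^2(M_0)$ and $\sigma_{x+1}^2(M_0)$.*

One-step bootstrapping is therefore optimal when $\alpha+\beta>d/2$. This includes systems whose transition density is very smooth in the next state. Below that threshold, the Markov efficiency bound is unattainable whenever the differences (3) are positive. When $x>H-1$, bootstrapping brings no first-order gain over using the critic as a control variate.

The thresholds have a simple explanation when $\alpha=\beta$. With $n$ episodes, the agent cannot resolve the state below the scale $h=n^{-1/d}$. The environment can write a bit into the state at a slightly finer scale, pass it along, and read it out later. Each transition attenuates this signal by $h^\alpha$. A chain of $k$ transitions therefore matters when $h^{k\alpha}\gg n^{-1/2}$, that is, when $k\alpha<d/2$.

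## V. Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ or on the environment in $\mathcal M_B$.

### A. Proof of Theorem 1

Reveal an episode one move at a time. Call a martingale increment *internal* if it occurs when some $a_t^i$ is drawn, and *external* otherwise.

The internal increments of $\sum_tI_t$ are $\dot Q_t-\mathsf E^i\dot Q_t$. The variables $D_t$ and $\delta_t$ are external increments. Hence $F_k-g$ is a sum of external increments, and $\mathbb EF_k=g$.

Since $w_1=0$, telescoping the terms $Z_tV_t$ gives
$$G-F_H=\sum_t(\mathrm{Id}-\mathsf E^i)\big(\psi_tQ_t+Z_tQ_t+\dot Q_t\big). \tag{7}$$
The right side is a sum of internal increments, so it is orthogonal to every $F_k$.

Now let $k\le k'<H$. By (2),
$$F_{k'+1}-F_{k'}=\sum_{t>k'}\chi_{t-k'+1}\,e_t.$$
Fix $t$, and put $j=t-k'+1$. We claim that $\chi_je_t$ is orthogonal to each summand of $F_k$.

For summands with index less than $t$, this holds because $e_t$ is centered given the history up to $s_t$. The other summands, and $e_t$ itself, depend only on the episode from $s_j$ onward. By the Markov property, the conditional mean of $\chi_j$ given that part of the episode is $\mathbb E[\chi_j\mid s_j]=0$. This proves the claim.

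It follows that $\operatorname{Cov}(G,F_k)=\sigma_k^2$. The terms $\chi_je_t$ with distinct $t$ are orthogonal, which gives (3).

Finally, consider the term $j=2$ in (3). The triple $(s_1,a_1,s_2)$ has a positive density, so $\chi_2=\psi_1-w_2(s_2)$ is not almost surely zero if $\psi_1\not\equiv0$. Given $s_2$, it is independent of $e_{k+1}$. The latter has positive conditional variance if $\bar r$ is not constant. ∎

### B. Proof of Lemma 1

We first record some regularity. Both $\rho_{t+1}$ and $w_{t+1}\rho_{t+1}$ are integrals of $q_t(r,\cdot\mid s,a)$ against measures of bounded mass. Hence $\rho_t$ and $w_t$ are bounded in $C^\beta$, and $1/B\le\rho_t\le B$. Similarly, $V_t$, $Q_t$ and $\dot Q_t$ are bounded in $C^\alpha$.

All densities in $\mathcal M_B$ are jointly Hölder with exponent $\min(\mu,1)$. The laws of an observed episode therefore have an $L^1$ $\epsilon$-net, taken from the class, of cardinality $\mathsf N\le\exp(C\epsilon^{-C})$.

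We use the minimum distance estimate [15, Ch. 6]. From $n_0$ samples, it selects a member of the net within $3\epsilon+4z$ of the true law, except with probability $2\mathsf N^2e^{-2n_0z^2}$. Take $n_0=\lceil\sqrt n\rceil$, $z=n^{-1/8}$, and $\epsilon=n^{-c_0}$ with $c_0$ small.

Each of $w_t,V_t,Q_t,\dot Q_t$ is a conditional expectation of a fixed bounded function of the observed episode. For $\dot Q_t$, this function is $\sum_{t<l\le l'}\psi_l\bar r_{l'}$. The conditioning variables have densities bounded below. Thus these functions and $\rho_t$ have $L^1$ error $O(n^{-c_0})$. Their Hölder bounds turn this into a polynomially small error in the supremum norm. ∎

### C. Proof of Theorem 2

We always have $|\hat g_k|\le n^C$ for large $n$, so the failure event of Lemma 1 is negligible. Condition on a successful critic step.

**Step 1: the bias of $\hat F_k$.** Identity (7) is algebraic, and remains true with estimated functions. Hence $\mathbb E\hat F_H=g$. Also $\hat F_H-\hat F_k=\sum_{t>k}X_tY_t$. Therefore
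$$g=\mathbb E\hat F_k+\sum_{t>k}\mathbb E[X_tY_t]. \tag{8}$$

Fix $t>k$ and $j=t-k+1$. Put
$$u=w_j-\hat w_j,\qquad v(s)=\mathbb E[Y_t\mid s_t=s].$$
Both functions are uniformly $O(n^{-c})$. The function $u$ is bounded in $C^\beta$. The function $v$ is bounded in $C^\alpha$, because
$$v(s)=\mathbb E[\bar r_t+\hat V_{t+1}(s_{t+1})\mid s_t=s]-\hat V_t(s).$$

Define $\mathcal T_l:L^2(\rho_{l+1})\to L^2(\rho_l)$ by $\mathcal T_lf(s)=\mathbb E[f(s_{l+1})\mid s_l=s]$. The Markov property gives
$$\mathbb E[X_tY_t]=\langle u,\mathcal T_j\cdots\mathcal T_{t-1}v\rangle_{\rho_j}.$$

**Step 2: the mean of the correction.** Let $\Pi_lf(s)=\int\kappa_l(s,s')f(s')\rho_l(s')\,ds'$. Integrating (4) over $O_p,\dots,O_0$ in turn gives
$$\mathbb E\Phi_m=\langle u,\Pi_j^{m_j}\mathcal T_j\Pi_{j+1}^{m_{j+1}}\cdots\mathcal T_{t-1}\Pi_t^{m_t}v\rangle_{\rho_j}.$$
By (5) and the binomial theorem,
$$\mathbb E[X_tY_t]-\mathbb E\hat C_t=\big\langle u,(\mathrm{Id}-\Pi_j)^R\,\mathcal T_j\cdots\mathcal T_{t-1}(\mathrm{Id}-\Pi_t)^Rv\big\rangle_{\rho_j}, \tag{9}$$
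with a factor $(\mathrm{Id}-\Pi_l)^R$ at each of the $k$ times $l$.

Let $\Pi_l^\perp$ be the orthogonal projection onto $\mathcal F^\perp$ in $L^2(\rho_l)$. The operator $\Pi_l$ is self-adjoint, vanishes on $\mathcal F^\perp$, and maps into $\mathcal F$. For $f\in\mathcal F$, we have $\langle\Pi_lf,f\rangle_{\hat\rho_l}=\langle f,f\rangle_{\rho_l}$. Its eigenvalues on $\mathcal F$ therefore lie between the extreme values of $\rho_l/\hat\rho_l$, and
$$\|(\mathrm{Id}-\Pi_l)^R-\Pi_l^\perp\|\le Cn^{-cR}\le C/n.$$

The state transition density is bounded in $C^\alpha$ as a function of $s$, and in $C^\beta$ as a function of $s'$. Thus $\mathcal T_l$ maps $L^2$ boundedly into $C^\alpha$, and its adjoint maps $L^2$ boundedly into $C^\beta$. Taylor approximation on each cube gives
$$\|\Pi_j^\perp u\|\le Ch^\beta,\qquad \|\Pi_l^\perp\mathcal T_l\Pi_{l+1}^\perp\|\le Ch^\gamma,\qquad \|\Pi_t^\perp v\|\le Ch^\alpha.$$
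Since the projections are idempotent, the absolute value of (9) is at most
$$Ch^{\beta+(k-1)\gamma+\alpha}+C/n=Ch^{\mu+k\gamma}+C/n=o(n^{-1/2}). \tag{10}$$

**Step 3: the variance of the correction.** Hoeffding's decomposition gives
$$\operatorname{Var}\bar\Phi_m\le C\sum_{\emptyset\ne A\subseteq\{0,\dots,p\}}n^{-|A|}\,\mathbb E\big(\mathbb E[\Phi_m\mid O_b,\ b\in A]\big)^2.$$
The kernel satisfies
$$|\kappa_l(s,s')|\le CK\,\mathbf 1\{s,s'\text{ lie in the same cube}\}.$$
Consequently $\Pi_l$ is bounded on $L^\infty$, as are $\mathcal T_l$ and its adjoint.

Suppose that $A=\{b\}$. The conditional expectation is the product of a left factor and a right factor. The left factor is $X_t$ if $b=0$, and is otherwise obtained by applying these operators to $u$. The right factor is $Y_t$ if $b=p$, and is otherwise obtained from $v$. Since $p\ge1$, the product is $O(n^{-c})$.

Suppose that $|A|\ge2$. Replace each kernel by its bound, and integrate out the episodes outside $A$. This leaves a constant times a chain of $|A|-1$ nonnegative kernels. Each is at most $CK$, and has integral at most $C$ in either argument. The second moment is thus at most $CK^{|A|-1}$.

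Since $K=o(n)$, we obtain
$$\operatorname{Var}\hat C_t\le\frac Cn\Big(n^{-2c}+\frac Kn\Big)=o(1/n). \tag{11}$$

Finally, $\|\hat F_k-F_k\|_\infty=O(n^{-c})$, so the average of $\hat F_k-F_k$ has variance $o(1/n)$. By (8), (10) and (11), $\hat g_k-\operatorname{avg}(F_k)$ is $o(n^{-1/2})$ in $L^2$. Adding the first $\lceil\sqrt n\rceil$ episodes to this average changes it by $o(n^{-1/2})$ in $L^2$. ∎

### D. Proof of Theorem 3

We use two standard inequalities.

- *Efron–Stein* [17, Ch. 3]. Let $f$ be a function of independent variables. Then $\operatorname{Var}f\le\sum_z\mathbb E(f-f_z)^2$, where $f_z$ is either $f$ with variable $z$ resampled, or any function that does not involve that variable.
- *Van Trees* [16]. Suppose that a smooth family indexed by $\tau\in[-T,T]$ has Fisher information at most $\mathcal I$. Under the prior density $T^{-1}\cos^2(\pi\tau/2T)$, every estimator of $\tau$ has mean squared error at least $(\mathcal I+\pi^2/T^2)^{-1}$.

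We may assume that $M_0$ is infinitely differentiable and belongs to $\mathcal M_{B/2}$. Indeed, contracting the arguments toward the center of the cube, mollifying, and renormalizing gives such environments converging uniformly to $M_0$, provided $B$ is large enough. We may also assume that $\sigma_k^2=\sigma_k^2(M_0)>0$. All functions from Section II now refer to $M_0$, and so are smooth. The subscript $0$ denotes moments under $M_0$.

**Step 1: decomposition of $F_k$.** Call $(l,t)$ a *channel* if $j(t)\le l<t$. For each channel, put
$$f_{l,t}=\psi_l+\mathbf 1\{l=j(t)\}\,w_l(s_l).$$
The martingale decomposition in Section V-A gives
$$F_k-g=S_0+\sum_{(l,t)}f_{l,t}\,(D_t+\delta_t). \tag{12}$$
Here $S_0$ collects the external increments of $\sum_tI_t$, the terms $\psi_t\delta_t$, and, if $k=1$, the terms $w_te_t$. It is a sum of one smooth function $A_f(x,y)$ for each density $f(y\mid x)$ of $M_0$, and each $A_f$ is centered under $f(\cdot\mid x)$.

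We will perturb $M_0$ directly in the direction $S_0$. The other terms of (12) are not Markov perturbations, and we will imitate them with hidden signs.

**Step 2: the prior.** Fix $T>0$ and a small $\eta>0$. From now on, constants may depend on them. Choose $y\in(1/d,2/d)$, with
$$y<\frac1{2(\mu+(k-1)\gamma)}\quad\text{if }k\ge2.$$
Partition $\mathcal S$ into $K=h^{-d}$ cubes of side $h=1/\lceil n^y\rceil$. Then $K/n$ grows polynomially, and $K\le n^2$ for large $n$.

Let $\varphi$ be smooth and supported inside the unit cube, with $|\varphi|\le1$. We require that $\varphi^2=1$ outside a set of volume $\eta$, and that the moments of $\varphi$ in its first coordinate vanish below a large order $R'$. To obtain such a function, mollify the $\pm1$ Thue–Morse step function with $2^{R'}$ pieces on an interior interval, and multiply by cutoffs in the other coordinates. Let $\varphi_h$ consist of a rescaled copy of $\varphi$ in every cube.

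Consider a channel $(l,t)$ of length $\ell=t-l\le k-1$. Define $\ell+1$ exponents
$$(x_0,\dots,x_\ell)=\frac{(\beta,\gamma,\dots,\gamma,\alpha)}{2(\mu+\ell\gamma)},$$
which sum to $1/2$. Define amplitudes $\epsilon_0=Tn^{-x_0}$ and $\epsilon_b=n^{-x_b}$ for $b\ge1$. Let $p$ be the least index in $\{1,\dots,\ell\}$ with $x_0+\dots+x_p\ge1/4$. Then
$$\epsilon_0\cdots\epsilon_\ell=Tn^{-1/2},\qquad(\epsilon_0\cdots\epsilon_p)^2+(\epsilon_{p-1}\cdots\epsilon_\ell)^2\le Cn^{-1/2}. \tag{13}$$
We call $l+p$ the *pivot time* of the channel.

Fix $\tau\in[-T,T]$. Independently for each channel, each time $m\in\{l+1,\dots,t\}$, and each cube, draw a pair of uniform signs $(\lambda^{\rm in},\lambda^{\rm out})$. At the pivot time the two signs have correlation $\tau/T$. At the other times they are equal. Let $\lambda$ denote all the signs. For a given channel, let $\Lambda_m^{\rm in}(s)$ and $\Lambda_m^{\rm out}(s)$ be $\varphi_h(s)$ times the corresponding sign of the cube containing $s$.

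Multiply each density $f$ of $M_0$ by the factor
$$1+\tau n^{-1/2}A_f+(\text{sum of the links assigned to }f), \tag{14}$$
where each channel contributes the following *links*.

| Level | Assigned to | Link |
|---|---|---|
| $0$ (entry) | $q_l$ | $\epsilon_0\,f_{l,t}\,\Lambda^{\rm in}_{l+1}(s_{l+1})$ |
| $0<b<\ell$ | $q_{l+b}$ | $\epsilon_b\,\Lambda^{\rm out}_{l+b}(s_{l+b})\,\Lambda^{\rm in}_{l+b+1}(s_{l+b+1})$ |
| $\ell$ (exit) | $\pi_t^{-i}$ | $\epsilon_\ell\,\Lambda_t^{\rm out}(s_t)\,D_t$ |
| $\ell$ (exit) | $q_t$ | $\epsilon_\ell\,\Lambda_t^{\rm out}(s_t)\,\delta_t$ |

Normalize the resulting densities, and call the environment $M_{\tau,\lambda}$. It is Markov for every $\tau$ and $\lambda$.

The terms $A_f$ and the exit links are exactly centered. By Taylor expansion and the vanishing moments, the conditional integrals of the other links are $O(h^{R'-\alpha})$ in $C^\alpha$. We choose $R'$ so that all normalizers are $1+O(n^{-2})$ in $C^\alpha$.

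By the choice of $y$, the quantities $\epsilon_0h^{-\beta}$, $\epsilon_\ell h^{-\alpha}$, and $\epsilon_bh^{-\gamma}$ for $0<b<\ell$ all tend to zero. Thus $M_{\tau,\lambda}\to M_0$ in the norms of Assumption 2, uniformly in $\tau$ and $\lambda$. In particular, $M_{\tau,\lambda}\in\mathcal U_\varepsilon$ for large $n$.

Let $\mathbb P_\tau$ be the joint law of $\lambda$ and $n$ episodes from $M_{\tau,\lambda}$. All estimates below are uniform in $\tau$.

**Step 3: clusters of episodes.** Call a pair (time, cube) a *site*. Form a bipartite graph by joining each episode to the $H$ sites that it visits. Call a component containing episodes *good* if it is a tree with at most $n_*$ episodes, where $n_*$ is a large constant. Let $\mathcal G$ be the event that all such components are good.

The episode densities are bounded. The expected number of cycles through $b\ge2$ episodes is therefore at most $(Cn/K)^b$. The probability that $n_*+1$ episodes are connected is $O(n(n/K)^{n_*})$. Hence $\mathbb P_\tau(\mathcal G)\to1$ if $n_*$ is large enough.

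For a set $\mathcal C$ of episodes, let $L_{\mathcal C}(\tau)$ be the product of all their factors (14), averaged over the signs. Different components involve independent signs. The density of the data under $\mathbb P_\tau$, relative to $M_0$, is thus
$$(1+O(1/n))\prod_{\text{components }\mathcal C}L_{\mathcal C}(\tau). \tag{15}$$

**Lemma 2.** *For a good component, $L_{\mathcal C}=1+o(1)$ and $|\partial_\tau L_{\mathcal C}|\le Cn^{-1/2}$. For a single episode $O$, uniformly,*
$$\sqrt n\,\partial_\tau L_O=S+o(1),\qquad S=S_0+\sum_{(l,t)}f_{l,t}\,e_t\prod_{m=l+1}^t\varphi_h(s_m)^2. \tag{16}$$

*Proof.* There are boundedly many factors, each equal to $1+o(1)$. This gives the first claim.

Expand the product into monomials. A monomial containing a term $\tau n^{-1/2}A_f$ has derivative $O(n^{-1/2})$. It remains to consider monomials made only of links.

For each channel, draw the links of the monomial as edges between the sites whose signs they contain. Give each entry link its own endpoint at time $l$, and each exit link its own endpoint at time $t+1$. This graph is a forest. Indeed, replacing each episode of a good component by the path through its sites gives a tree, and the new endpoints are leaves.

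Flipping both signs of a pair preserves their law. So the monomial has nonzero mean only if every site has even degree in every channel. Its mean depends on $\tau$ only if, in some channel, a site at the pivot time has an odd number of links at each of the levels $p-1$ and $p$.

Take one link of each of these two levels at that site, and extend them to a maximal path. Sites have even degree, so both ends of the path are entry or exit endpoints. The path visits the times $l+p-1$ and $l+p+1$. There are three cases.

- It joins an entry to an exit. Then it uses every level.
- It joins two entries. Then it uses each of the levels $0,\dots,p$ at least twice.
- It joins two exits. Then it uses each of the levels $p-1,\dots,\ell$ at least twice.

In each case, (13) bounds the amplitude of the monomial by $Cn^{-1/2}$. This proves the second claim.

For a single episode, the only such paths join an entry to an exit. Each has mean $\tau n^{-1/2}f_{l,t}\prod_m\varphi_h(s_m)^2$ times either $D_t$ or $\delta_t$. These monomials and the single terms $\tau n^{-1/2}A_f$ give $S$. Every other monomial whose mean depends on $\tau$ contains one of them and a further factor $o(1)$. ∎

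Comparing (12) with (16) gives $\mathbb E_0(S-F_k+g)^2=O(\eta)$, with a constant depending only on $M_0$ and the known policy. By Theorem 1,
$$c_n:=\mathbb E_0[GS]=\sigma_k^2+O(\sqrt\eta),\qquad \mathcal I_n:=\operatorname{Var}_0S=\sigma_k^2+O(\sqrt\eta). \tag{17}$$

**Step 4: the signs have little effect on expectations.**

**Lemma 3.** *For every square-integrable statistic $\xi$ of the data, under $\mathbb P_\tau$,*
$$\operatorname{Var}\big(\mathbb E[\xi\mid\lambda]\big)\le\frac{Cn}K\,\mathbb E\operatorname{Var}(\xi\mid\lambda).$$

*Proof.* Fix two sign configurations $\lambda$ and $\lambda'$. Let $\lambda^z$ agree with $\lambda'$ at site $z$, and with $\lambda$ elsewhere. Let $1+\omega_z$ be the likelihood ratio of one episode under $\lambda^z$ relative to $\lambda$. Then $\mathbb E[\omega_z\mid\lambda]=0$, and
$$|\omega_z|\le C\,\mathbf 1\{\text{the episode visits }z\}+Cn^{-2}.$$
An episode visits $z$ with probability at most $C/K$, and it visits $H$ sites in total. Since $K\le n^2$,
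$$\sum_{z'}\big|\mathbb E[\omega_z\omega_{z'}\mid\lambda]\big|\le C/K.$$

Put $\Omega_z=\prod_{b=1}^n(1+\omega_z(O_b))-1$. The Gram matrix of these variables has entries $(1+\mathbb E[\omega_z\omega_{z'}\mid\lambda])^n-1$. Its absolute row sums, and hence its norm, are at most $Cn/K$. Therefore
$$\sum_z\big(\mathbb E[\xi\mid\lambda^z]-\mathbb E[\xi\mid\lambda]\big)^2=\sum_z\operatorname{Cov}(\xi,\Omega_z\mid\lambda)^2\le\frac{Cn}K\operatorname{Var}(\xi\mid\lambda).$$
Average over independent $\lambda$ and $\lambda'$, and apply Efron–Stein. ∎

Apply Lemma 3 to the sample mean of $G$. It shows that $g(M_{\tau,\lambda})$ has variance $O(1/K)=o(1/n)$. By (1), its mean is $\mathbb E_0[GL_O(\tau)]+O(n^{-2})$. Put $g_n=\mathbb E_0[GL_O(0)]$. Integrating (16) in $\tau$ gives
$$\sqrt n\,\big(g(M_{\tau,\lambda})-g_n\big)=c_n\tau+o(1)\quad\text{in }L^2(\mathbb P_\tau). \tag{18}$$

**Step 5: the Fisher information.** Define
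$$U=\sum_{\mathcal C\text{ good}}\partial_\tau\log L_{\mathcal C},\qquad U'=U-\sum_{b=1}^n\partial_\tau\log L_{O_b}.$$
Given $\lambda$, the episodes are independent, and their law tends to that under $M_0$. By (16), the last sum has conditional variance $\mathcal I_n+o(1)$.

Deleting an episode that shares no site with another episode leaves $U'$ unchanged. Deleting any episode splits its component into at most $H$ pieces. By Lemma 2, this changes $U'$ by at most $Cn^{-1/2}$. A given episode shares a site with probability at most $Cn/K$. Efron–Stein therefore gives $\operatorname{Var}(U'\mid\lambda)\le Cn/K$. With Lemma 3, we obtain
$$\operatorname{Var}_{\mathbb P_\tau}U\le\mathcal I_n+o(1).$$

Let $\bar{\mathbb P}_\tau$ be the law of the data whose density relative to $M_0$ is proportional to $\mathbf 1_{\mathcal G}\prod_{\mathcal C}L_{\mathcal C}(\tau)$. By (15) and $\mathbb P_\tau(\mathcal G)\to1$,
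$$\bar{\mathbb P}_\tau\le(1+o(1))\,\mathbb P_\tau \tag{19}$$
as measures on the data. This family is smooth in $\tau$, its support does not depend on $\tau$, and its score is $U$ minus its mean. By (19), its Fisher information is at most $\mathcal I_n+o(1)$.

**Step 6: conclusion.** Given an estimator $\hat g$, put $\xi=\sqrt n(\hat g-g_n)$.

For (a), apply van Trees to the estimator $\xi/c_n$ in the family $\bar{\mathbb P}_\tau$. By (19), the prior average of $\mathbb E_{\mathbb P_\tau}(\xi-c_n\tau)^2$ is at least
$$\frac{c_n^2}{\mathcal I_n+\pi^2/T^2}-o(1).$$
By (18), the same bound holds for the average of $n(\hat g-g(M_{\tau,\lambda}))^2$, and hence for the supremum over $\mathcal U_\varepsilon$. Let $n\to\infty$, then $T\to\infty$ and $\eta\to0$, and use (17).

For (b), suppose that along a subsequence $n\operatorname{Var}_M\hat g\le v_0$ and $\sqrt n\,|\mathbb E_M\hat g-g(M)|\le b_0$ throughout $\mathcal U_\varepsilon$. By Lemma 3 and (18), under $\mathbb P_\tau$ the statistic $\xi$ has variance at most $v_0+o(1)$. Its mean is within $b_0+o(1)$ of $c_n\tau$.

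Both statements also hold under $\bar{\mathbb P}_\tau$. The variance bound follows from (19). The bound on the mean follows from Cauchy–Schwarz, since (19) makes the $\chi^2$-divergence $o(1)$.

By the Cramér–Rao inequality, the derivative in $\tau$ of this mean is at most $\sqrt{v_0\mathcal I_n}+o(1)$ in absolute value. Integrating over $[-T,T]$ gives
$$c_n-b_0/T\le\sqrt{v_0\mathcal I_n}+o(1).$$
Taking the same limits as before gives $v_0\ge\sigma_k^2$. ∎

## VI. An Example

Suppose that, under $M_0$, the rewards and next states do not depend on the current state and action. Let $\operatorname{Var}\bar r_t=v_r$ and $\mathbb E\psi_t^2=\iota$ for all $t$. Then $I_t$, $\dot Q_t$, $D_t$ and $w_t$ all vanish. With the exact critic, the EPG estimate $\sum_tI_t$ has variance zero.

With a learned critic, Corollary 1 applies instead. Formula (2) reduces to $F_k=\sum_t\delta_t\sum_{l=j(t)}^t\psi_l$, so
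$$\sigma_k^2=\iota v_r\sum_{t=1}^H\min(k,t)=\iota v_r\,\frac{k(2H-k+1)}2.$$
For Lipschitz densities ($\alpha=\beta=1$) and $H=20$, the exact values are as follows.

| State dimension $d$ | $\le3$ | $5$ | $11$ | $21$ | $\ge41$ |
|---|---|---|---|---|---|
| Optimal number of steps $k^*$ | 1 | 2 | 5 | 10 | 20 |
| Minimax variance divided by $\iota v_r$ | 20 | 39 | 90 | 155 | 210 |

The Markov efficiency bound equals $20$ in every column. In this example it understates the attainable variance by a factor of up to $(H+1)/2$. If each agent contributes a fixed number of state coordinates, then $k^*$ grows linearly with the size of the team until it reaches $H$.

## VII. Conclusions

We have determined the local minimax variance of the policy gradient for an agent in a continuous-space team. It equals the variance of a $k$-step EPG, where $k$ is fixed by the dimension and smoothness of the environment. The EPG term of [1] is one component of the optimal estimate. How early the critic can replace observed rewards is subject to a limit that holds for all algorithms.

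The results concern a fixed policy, independent episodes, compact spaces, and positive densities of known smoothness. They do not cover the single-trajectory average-reward setting of [1], and they only bracket the constant at the critical values. For $N\ge3$, it remains open how much an agent gains from knowing that its teammates randomize independently, without knowing their policies.
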